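# ON MINIMUM DISCRIMINATION AND SANOV'S THEOREM UNDER k-WISE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Abstract: Let $M(n,k)$ be the set of probability measures on $X^n$ whose $k$-dimensional marginals are those of a product measure $Q^n$, and let $k/n\to\kappa$. For finite $X$, positive $Q$ and $0<\kappa\le1$ we determine all large deviation rate functions which the empirical measure can have under measures from $M(n,k)$. Sanov's rate is forced on an explicit convex set, a modified Hellinger ball about $Q$. Outside this set the only restriction on a rate function is an explicit lower bound. This yields the exponent of the minimum discrimination problem between $M(n,k)$ and a second positive product measure, for all Rényi divergences and for the variation distance. For orders $1<\alpha<\infty$ the formula holds on arbitrary measurable spaces, if a Rényi divergence of higher order is finite. The main tool is a weighted $L^1$-inequality for sums of functions of $k$ variables, which we derive from the Schwarz lemma.

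AMS subject classification: 60F10, 62B10, 94A17.
Key words and phrases: Minimum discrimination information, Rényi divergence, overlapping marginals, $k$-wise independence, large deviations.

## 1. Introduction

Let $Q,R$ be probability measures on a measurable space $(X,\mathcal A)$. We write $I(Q|R)$ for the Kullback-Leibler distance and

$$D_\alpha(Q|R)=\frac1{\alpha-1}\ln\int\Big(\frac{dQ}{d\lambda}\Big)^{\alpha}\Big(\frac{dR}{d\lambda}\Big)^{1-\alpha}d\lambda$$

for the Rényi divergence of order $\alpha\ne1$, with $D_\infty(Q|R)=\ln\operatorname{ess\,sup}dQ/dR$. To minimize $D_\alpha$ is to minimize the $\varphi$-divergence with $\varphi(u)=u^\alpha/(\alpha-1)$. The orders $2$ and $1/2$ give the $\chi^2$-distance and the Hellinger distance. For $1\le k\le n$ put

$$(1)\qquad M(n,k)=\{P;\ P\text{ is a probability measure on }X^n\text{ with all }k\text{-dimensional marginals equal to }Q^k\}.$$

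The minimum discrimination information theorem (Kullback [13], Csiszár [7]) gives, whatever the value of $k$,

$$(2)\qquad \inf\{I(P|R^n);\ P\in M(n,k)\}=I(Q^n|R^n)=nI(Q|R).$$

Rüschendorf [16] extended the characterization of projections to $\varphi$-divergences; see also [5]. His examples show where the difficulty begins. Already for $k=1$ the $\chi^2$-projection is not the product measure, and he obtains it in closed form only for marginals of a special mixture type. He also observes that projections are easier to find among signed measures. We study the problem with the positivity constraint and with overlapping marginals of every order, that is, the numbers

$$(3)\qquad d_\alpha(n,k)=\inf\{D_\alpha(P|R^n);\ P\in M(n,k)\}.$$

Throughout, $k=k_n$ and $k/n\to\kappa$.

Two functionals of a probability measure $S$ on $X$ describe the answer. Let $\mathcal Y$ be the set of functions $y=2b/(1+b)$, where $b$ is measurable, $\inf b>-1$, $b\le1$ and $\int b\,dQ\le0$. Define

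$$(4)\qquad c(S)=\sup_{y\in\mathcal Y}\int y\,dS,\qquad B_\kappa=\{S;\ c(S)\le\kappa\}.$$

The function $c$ is convex and $0\le c\le1$. Jensen's inequality gives $c(Q)=0$, and small functions $b$ show that $B_0=\{Q\}$. Let $\rho(S)=\int\sqrt{dS\,dQ}$ be the Hellinger affinity. Then $c(S)=2(1-\rho(S)^2)$ as long as $dS/dQ\le4\rho(S)^2$ (Section 4). For finite $X$ define also

$$(5)\qquad \Gamma_\kappa(S)=\sup\Big\{\int\ln\frac{r+b}{1+rb}\,dS-(1-\kappa)\ln r;\ \ 0<r<1,\ -r\le b\le1,\ \int b\,dQ\le0\Big\}.$$

Our main result (Theorem 6) concerns finite $X$, positive $Q$ and $0<\kappa\le1$. A lower semicontinuous function $J$ is the rate function of the empirical measure under some sequence $P_n\in M(n,k)$ if and only if

$$(6)\qquad J=I(\cdot|Q)\ \text{ on }B_\kappa,\qquad J\ge I(\cdot|Q)-\Gamma_\kappa\ \text{ everywhere.}$$

From this we obtain $\lim d_\alpha(n,k)/n$ for all $\alpha$ (Theorem 7). Now let $X$ be arbitrary, $1<\alpha<\alpha'$ and $D_{\alpha'}(Q|R)<\infty$. Then Theorem 8 gives

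$$(7)\qquad \lim\frac1n\,d_\alpha(n,k)=D_\alpha(Q|R)-\frac1{\alpha-1}\inf_{S\in B_\kappa}I(S|Q_\alpha),$$

where $Q_\alpha$ is the probability measure proportional to $(dQ/dR)^\alpha R$. So the problem on $X^n$ reduces to a single $I$-projection on $X$.

The closest earlier results belong to coding theory and to the study of limited independence, and mostly concern counts of one event. Tietäväinen [18] showed how far the support of such a count must reach. Ashikhmin, Barg and Litsyn [1] bounded its distribution from above, and Schmidt, Siegel and Srinivasan [17] proved tail bounds. Our necessary conditions use the same device as this literature, namely nonnegative test functions of low order, built from squares and from fixing coordinates.

The converse direction asks for measures which attain the bounds. Boppana, Håstad, Lee and Viola [4] constructed $k$-wise uniform bits whose sum stays within $O(\sqrt{kn})$ of its mean. Peled, Yadin and Yehudayoff [14] treated the probability that all bits equal one. In a wide range of parameters they matched an upper bound of Benjamini, Gurel-Gurevich and Peled [3] up to factors of lower order. The case $\kappa=0$ of (7) is related to the theorem of Bunte and Lapidoth [6] on maximal Rényi entropy rates under a moment constraint.

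As far as we know, the characterization (6), the formula (7) and the inequality of Theorem 1 are new. That inequality supplies the converse direction for all $\kappa$ and all finite $X$.

## 2. An inequality for sums of functions of k variables

Let $(X_i,\mathcal A_i,Q_i)$, $1\le i\le n$, be arbitrary probability spaces and $\mathbf Q=\bigotimes Q_i$. Let $\|\cdot\|$ be the norm of $L^1(\mathbf Q)$. For $0\le k\le n$ let $F_k$ be the space of finite sums of real integrable functions, each depending on at most $k$ coordinates. For $k>n$ put $F_k=F_n$.

**Theorem 1.** Let $0\le k\le n$ and $0<r<1$. Let $b_i:X_i\to[-r,1]$ be measurable with $\int b_i\,dQ_i\le0$. Then for all $f\in F_k$

$$(8)\qquad \int|f(x)|\prod_{i=1}^n\frac{r+b_i(x_i)}{1+rb_i(x_i)}\;d\mathbf Q(x)\le r^{\,n-k}\,\|f\|.$$

Proof. The factors in (8) lie in $[0,1]$ and increase with $b_i$. Replacing $b_i$ by $b_i+s_i(1-b_i)$ with a suitable $s_i\in[0,1)$, we may assume $\int b_i\,dQ_i=0$. Multiplying $b_i$ by a constant which then tends to $1$, we may also assume $\sup|b_i|<1$.

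Consider first one coordinate and omit the index. Put $\nu=b^+/\int b^+dQ$, with $\nu=0$ if $b=0$ a.s. For complex $z$ define

$$a_z=\frac{(1+b)^2z+b^+(1-z)^2}{(1+bz)^2},\qquad e_z=\frac{b^-(1-z)^2}{(1+bz)^2},\qquad K_zg=a_z\,g-\nu\int e_z\,g\,dQ.$$

The operators $K_z$ on complex $L^1(Q)$ depend holomorphically on $z$ in a neighbourhood of the closed unit disc. They have three properties.

1) $\|K_z\|\le1$ for $|z|=1$. Indeed, we have the identity

$$(9)\qquad (1+b)^2z+b(1-z)^2=(z+b)(1+bz).$$

Where $b\ge0$ it gives $a_z=(z+b)/(1+bz)$, so $|a_z|=1$ and $e_z=0$. Where $b<0$ we use $|1+bz|^2=(1+b)^2+|b|\,|1-z|^2$. In both cases $|a_z|+|e_z|=1$. Hence $\|K_zg\|\le\int(|a_z|+|e_z|)|g|\,dQ=\|g\|$.

2) $K_01=b^+-\nu\int b^-dQ=0$.

3) Since $a_r,e_r\ge0$, the triangle inequality and (9) give

$$\|K_rg\|\ge\int(a_r-e_r)|g|\,dQ=\int\frac{r+b}{1+rb}\,|g|\,dQ.$$

Now let $K_{i,z}$ act on the $i$-th variable, and put $\mathbf K_z=K_{1,z}\cdots K_{n,z}$. By 1) and Fubini's theorem, $\|\mathbf K_zf\|\le\|f\|$ for $|z|=1$.

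If $g$ depends only on the coordinates in a set $A$, then

$$\mathbf K_zg=\Big(\prod_{i\in A}K_{i,z}\Big)g\cdot\prod_{i\notin A}(K_{i,z}1)(x_i).$$

By 2) this has a zero of order at least $n-|A|$ at $z=0$. Therefore $z^{k-n}\mathbf K_zf$ is holomorphic for $f\in F_k$, and the maximum principle gives

$$\|\mathbf K_rf\|\le r^{n-k}\|f\|.$$

Finally apply 3) to one variable after the other, which is possible because the weights are nonnegative. This shows that $\|\mathbf K_rf\|$ is at least the left side of (8). □

Remark 1. a) The maximum principle has been used before for functions of low degree, for example by Eskenazis and Ivanisvili [11]. The particular feature of the proof above is the choice of $K_z$.

b) If $y=2b/(1+b)\in\mathcal Y$, then uniformly on $X$

$$(10)\qquad \ln\frac{r+b}{r(1+rb)}=(y+o(1))\ln\frac1r\qquad\text{as }r\uparrow1.$$

For $\mathbf Q=Q^n$, (8) therefore implies $\int|f|\sum y(x_i)\,dQ^n\le k\|f\|$. In other words, the average marginal of $|f|Q^n/\|f\|$ lies in $B_{k/n}$.

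The next proposition turns $L^1$-estimates on $F_k$ into nonnegative measures with exactly the prescribed marginals. It is a Hahn-Banach argument of the kind used by Douglas [10] and in [16], Proposition 1. For supports of $k$-wise independent laws compare Austrin and Håstad [2].

**Proposition 2.** Let $W$ be a measurable set and $\mu$ a nonnegative measure with bounded $\mathbf Q$-density. Suppose that

$$\int_{W^c}|f|\,d\mathbf Q\le\tfrac13\|f\|\quad\text{and}\quad\int|f|\,d\mu\le\tfrac13\|f\|\qquad\text{for all }f\in F_k.$$

Then there is a probability measure $P$ with the same $k$-dimensional marginals as $\mathbf Q$ such that $\mu\le P\le\mu+2\cdot1_W\mathbf Q$.

Proof. We have $\|f1_W\|\ge\frac23\|f\|$ on $F_k$. So $f1_W\mapsto\int_{W^c}f\,d\mathbf Q-\int f\,d\mu$ is a well defined linear functional of norm at most $1$ on a subspace of $L^1(\mathbf Q)$. By the Hahn-Banach theorem it is represented by a function $h$ with $|h|\le1$. Then $P=\mu+(1+h)1_W\mathbf Q$ satisfies $\int f\,dP=\int f\,d\mathbf Q$ for all $f\in F_k$. □

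From now on $\mathbf Q=Q^n$, and $L_n=\frac1n\sum\delta_{x_i}$ is the empirical measure.

**Corollary 3.** Let $X$ be arbitrary, $\kappa\in[0,1]$, $\eta>0$ and $y_1,\dots,y_m\in\mathcal Y$. Put

$$(11)\qquad C=\Big\{S;\ \int y_j\,dS\le\kappa+\eta,\ 1\le j\le m\Big\}.$$

For all large $n$ there is $P\in M(n,k)$ with $P\le2\cdot1_{\{L_n\in C\}}Q^n$.

Proof. Fix $r$ so close to $1$ that $b_j\ge-r$ and the $o(1)$-term in (10) is at most $\eta/2$ in absolute value, for all $j$. By (8), the integral of $|f|$ over $\{\int y_j\,dL_n>\kappa+\eta\}$ is at most $r^{n(\kappa+\eta/2)-k}\|f\|$. This factor tends to $0$, so Proposition 2 applies with $\mu=0$. □

## 3. Minimum discrimination under k-dimensional marginals

We first show that (8) is exponentially sharp. We then describe the empirical measure, and finally evaluate (3).

In 3.1 to 3.3 the set $X$ has $d<\infty$ points, $Q$ is positive and $0<\kappa\le1$. We write $E$ for integration with respect to $Q$ or a power of $Q$. A type is a possible value $t$ of $L_n$, and $T_t=\{L_n=t\}$. There are at most $(n+1)^d$ types, and by [9], Section 2.1,

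$$(12)\qquad (n+1)^{-d}e^{-nI(t|Q)}\le Q^n(T_t)\le e^{-nI(t|Q)}.$$

### 3.1 Nonnegative elements of $F_k$

With all $b_i=b$ the weight in (8) is constant on $T_t$. Hence

$$(13)\qquad E|f|1_{T_t}\le e^{-n\Gamma_{k/n}(t)}\|f\|,\qquad f\in F_k.$$

We record some properties of $\Gamma$.

The supremum in (5) does not change if we require $b>-r$. So $\Gamma_\kappa(S)$ is convex and lower semicontinuous jointly in $(\kappa,S)$.

Taking $b=0$ and $r\uparrow1$ gives $\Gamma_\kappa\ge0$. The function $w=(r+b)/(1+rb)$ satisfies $Ew\le r$, by (8) with $n=1$, $k=0$. Jensen's inequality then gives $\int\ln(w/r)\,dS\le I(S|Q)$, so $\Gamma_\kappa\le I(\cdot|Q)$. Thus $\Gamma_\kappa$ is a finite, lower semicontinuous convex function on a simplex, and therefore continuous ([15], Theorem 10.2).

By (10), $\Gamma_\kappa(S)>0$ whenever $c(S)>\kappa$.

We shall use the following expansion twice. For a function $u$ on $X$, write $u=Eu+(u-Eu)$ in each factor of $u^{\otimes N}$. Let $g_j\in F_j$ collect the terms with exactly $j$ centred factors. The $g_j$ are orthogonal, and

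$$(14)\qquad u^{\otimes N}=\sum_{j=0}^Ng_j,\qquad Eg_j^2=\binom Nj(\operatorname{Var}u)^j(Eu)^{2(N-j)}.$$

**Lemma 4.** If $c(S)<\kappa$, then for large $n$ there are $f_n\in F_{k-2}$ with $f_n\ge0$ and $Ef_n=1$, such that $L_n\to S$ in probability under $f_nQ^n$. Furthermore, $\{\Gamma_\kappa=0\}=B_\kappa$.

Proof. Let $\gamma$ be the largest convex function below $\min\{1,2(1-\rho^2)\}$. The function $1-\rho^2$ is convex and continuous. So $\gamma$ is lower semicontinuous and

$$\gamma(S)=\min\{\theta+2(1-\theta)(1-\rho(S_2)^2);\ S=\theta S_1+(1-\theta)S_2,\ 0\le\theta\le1\}.$$

We claim $\gamma\le c$. Let $S'\mapsto\int y\,dS'$ be an affine minorant of $\gamma$. Then $y\le1$, so $u=2/(2-y)$ takes values in $(0,2]$. Evaluation at $S'=u^2Q/Eu^2$ gives $Eu^2y\le2Eu^2-2(Eu)^2$, that is,

$$2(Eu)^2\le Eu^2(2-y)=2Eu.$$

Hence $b=u-1$ has $Eb\le0$, and $y=2b/(1+b)\in\mathcal Y$. Since $\gamma$ is the supremum of its affine minorants, the claim follows.

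Now choose $\theta,S_1,S_2$ attaining $\gamma(S)<\kappa$. Put

$$n_1=\lfloor\theta n\rfloor,\qquad N=n-n_1,\qquad m=\lfloor(k-2-n_1)/2\rfloor.$$

Apply (14) to $u=\sqrt{dS_2/dQ}$ on the last $N$ coordinates, and put $g=\sum_{j\le m}g_j$. The numbers $Eg_j^2$ are the binomial weights with parameters $N$ and $1-\rho(S_2)^2$. Moreover,

$$m/n\to(\kappa-\theta)/2>(1-\theta)(1-\rho(S_2)^2).$$

So $E(g-u^{\otimes N})^2\to0$. The function

$$f_n=\frac{g^2}{Eg^2}\prod_{i\le n_1}\frac{dS_1}{dQ}(x_i)$$

belongs to $F_{k-2}$. The variation distance between $f_nQ^n$ and $S_1^{n_1}\otimes S_2^N$ tends to $0$, which proves the first assertion.

In particular there are types $t_n\to S$ with $Ef_n1_{T_{t_n}}\ge\frac12(n+1)^{-d}$. By (13) and lower semicontinuity, $\Gamma_\kappa(S)=0$. The set $\{c<\kappa\}$ is dense in $B_\kappa$, because $c$ is convex and $c(Q)=0$. So $\Gamma_\kappa$ vanishes on $B_\kappa$, and we saw above that it is positive elsewhere. □

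**Lemma 5.** Let $S$ have support $Y$ and let $\varepsilon>0$. There are $N$, a function $f\ge0$ on $X^N$, and a type $t$ of order $N$ supported by $Y$, such that

$$f\in F_{\lfloor(\kappa+\varepsilon)N\rfloor},\qquad Ef=1,\qquad\max_x|t(x)-S(x)|\le\varepsilon,\qquad Ef1_{T_t}\ge e^{-N(\Gamma_\kappa(S)+\varepsilon)}.$$

Proof. Call a triple $(a,t,\beta)$ with $a,\beta\ge0$ attainable if, for some $N$, the measure $t$ is a type of order $N$ supported by $Y$ and some $f\in F_{\lfloor aN\rfloor}$ on $X^N$ satisfies

$$f\ge0,\qquad Ef=1,\qquad Ef1_{T_t}\ge e^{-N\beta}.$$

If $(N_1,f_1)$ and $(N_2,f_2)$ attain two triples, then $f_1^{\otimes N_2}\otimes f_2^{\otimes N_1}$ attains their midpoint. So the closure of the attainable set is the epigraph of a nonnegative, lower semicontinuous convex function $G(a,t)$. We have to show $G(\kappa,S)\le\Gamma_\kappa(S)$. It suffices to prove this inequality for each affine minorant of $G$.

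Write such a minorant as

$$\ell(a,t)=\sum_{x\in Y}t(x)\ln v(x)+a\ln r,$$

with $r>0$ and $v>0$ on $Y$. Put $v=0$ outside $Y$. The function $f=1_{\{x\}}/Q(x)$ shows that $G(a,\delta_x)=0$ for $a\ge1$ and $x\in Y$. Hence $r\le1$ and $w=rv\le1$.

If $r=1$, then $\ell\le0$ and we are done. Let $r<1$, and put $b=(w-r)/(1-rw)$. Then $-r\le b\le1$ and $w=(r+b)/(1+rb)$, and $\ell(\kappa,S)$ is the expression in (5). It remains to show $Eb\le0$.

Apply (14) to $u=1+rb=(1-r^2)/(1-rw)$. Since $g_j^2\in F_{2j}$, the inequality $\ell\le G$ gives

$$Eg_j^2\,v^{\otimes N}1_{T_t}\le r^{-2j}Eg_j^2$$

for every type $t$ supported by $Y$. For the other types the left side is zero. Summing over $t$ and using the Cauchy-Schwarz inequality, we get

$$(Eu^2v)^N\le(N+1)\sum_jEg_j^2\,v^{\otimes N}\le(N+1)^{d+1}\big((Eu)^2+r^{-2}\operatorname{Var}u\big)^N.$$

Take $N$-th roots, let $N\to\infty$ and multiply by $r^2$. The result is

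$$(1-r^2)(Eu)^2\le Eu^2(1-rw)=(1-r^2)Eu.$$

So $Eu\le1$, which means $Eb\le0$. □

### 3.2 The empirical measure

Let $J$ be a lower semicontinuous function on the simplex with values in $[0,\infty]$. The number of types is polynomial in $n$. Therefore $L_n$ satisfies the large deviation principle under $P_n$ with rate function $J$ if and only if, for each $S$,

$$\limsup\tfrac1n\ln P_n(T_{t_n})\le-J(S)\quad\text{for all types }t_n\to S,$$

and $\frac1n\ln P_n(T_{t_n})\to-J(S)$ for some types $t_n\to S$.

**Theorem 6.** Let $X$ be finite, $Q$ positive and $0<\kappa\le1$.

a) Let $P_n\in M(n,k)$ be arbitrary. For all types $t_n\to S$,

$$(15)\qquad \limsup\tfrac1n\ln P_n(T_{t_n})\le-I(S|Q)+\Gamma_\kappa(S).$$

If $S\in B_\kappa$, there are types $t_n\to S$ with $\frac1n\ln P_n(T_{t_n})\to-I(S|Q)$.

b) A lower semicontinuous function $J$ is the rate function of $L_n$ under some sequence $P_n\in M(n,k)$ if and only if it satisfies (6). The measures $P_n$ can then be chosen exchangeable.

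Proof. Symmetrization preserves $M(n,k)$ and the law of $L_n$. So we may take all measures exchangeable. Then for every function $f$

$$(16)\qquad \int_{T_t}f\,dP_n=\frac{P_n(T_t)}{Q^n(T_t)}\,Ef1_{T_t}.$$

a) Fix $0<\delta<1$. Choose $\varepsilon\le\delta$ so small that $(1-\delta)(\kappa+\varepsilon)<\kappa$ and $(1-\delta)(S(x)+\varepsilon)<S(x)$ on the support of $S$. Take $N,f,t$ from Lemma 5, and let $m=\lfloor(1-\delta)n/N\rfloor$.

Regard $\tilde f=f^{\otimes m}$ as a function of the first $mN$ coordinates. For large $n$ we have $\tilde f\in F_k$ and $mNt(x)\le nt_n(x)$ for all $x$. So $m$ blocks of type $t$ can be completed to type $t_n$ by a fixed choice of the remaining $n-mN\le\delta n+N$ coordinates. With $q=\min_xQ(x)$ it follows that

$$E\tilde f1_{T_{t_n}}\ge e^{-n(\Gamma_\kappa(S)+\delta)}q^{\delta n+N}.$$

On the other hand $\tilde f\ge0$ and $\int\tilde f\,dP_n=E\tilde f=1$. By (16),

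$$P_n(T_{t_n})\le Q^n(T_{t_n})\,e^{n(\Gamma_\kappa(S)+\delta)}q^{-\delta n-N}.$$

Now (15) follows from (12) as $\delta\downarrow0$.

Next let $c(S)<\kappa$ and take $f_n$ from Lemma 4. The squared Euclidean distance $|L_n-S|^2$ is a bounded element of $F_2$. Hence

$$\int f_n\,dP_n=1,\qquad\int f_n|L_n-S|^2dP_n=Ef_n|L_n-S|^2\to0.$$

By Chebyshev's inequality there are types $t_n\to S$ with $\int_{T_{t_n}}f_n\,dP_n\ge\frac12(n+1)^{-d}$. Since $Ef_n1_{T_{t_n}}\le1$, (16) gives

$$P_n(T_{t_n})\ge\tfrac12(n+1)^{-d}Q^n(T_{t_n}).$$

Together with (12), (15) and $\Gamma_\kappa(S)=0$, this proves the second assertion for $c(S)<\kappa$. It extends to $B_\kappa$ by density and a diagonal argument.

b) Necessity follows from a) and Lemma 4. Conversely, let $J$ satisfy (6). Put

$$J_n(t)=\inf\{J(S);\ \max_x|S(x)-t(x)|\le1/n\}.$$

Let $\mu_n$ be uniform on each set $T_t$, with mass

$$\mu_n(T_t)=(n+1)^{-d-1}\min\big\{e^{-nJ_n(t)},\ Q^n(T_t)\,e^{n\Gamma_{k/n}(t)}\big\}.$$

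Let $W_n=\{\Gamma_{k/n}(L_n)\le n^{-1/2}\}$. By (13), for $f\in F_k$,

$$E|f|1_{W_n^c}\le(n+1)^de^{-\sqrt n}\|f\|,\qquad\int|f|\,d\mu_n\le\frac{\|f\|}{n+1}.$$

For large $n$, Proposition 2 therefore gives $P_n\in M(n,k)$ with

$$(17)\qquad \mu_n\le P_n\le\mu_n+2\cdot1_{W_n}Q^n.$$

Let $t_n\to S$. Lower semicontinuity gives $\liminf J_n(t_n)\ge J(S)$, which is the required upper bound for $\mu_n$. If $T_{t_n}\subset W_n$ for infinitely many $n$, then $\Gamma_\kappa(S)=0$, so $S\in B_\kappa$ and $J(S)=I(S|Q)$. By (12), the upper bound thus also holds for the second term on the right of (17).

For the lower bound choose types with $\max_x|t_n(x)-S(x)|\le1/n$. Then $J_n(t_n)\le J(S)$, and

$$\liminf\tfrac1n\ln\mu_n(T_{t_n})\ge\min\{-J(S),\ -I(S|Q)+\Gamma_\kappa(S)\}=-J(S).\qquad\square$$

The largest and the smallest rate function are thus

$$(18)\qquad J_\kappa^+(S)=\begin{cases}I(S|Q),&S\in B_\kappa\\ \infty,&\text{else,}\end{cases}\qquad\qquad J_\kappa^-(S)=I(S|Q)-\Gamma_\kappa(S).$$

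For $J=J_\kappa^+$, (17) shows in addition that every type charged by $P_n$ lies within distance $o(1)$ of $B_\kappa$.

### 3.3 Rényi divergences and the variation distance

**Theorem 7.** Let $X$ be finite, $Q$ and $R$ positive, and $0<\kappa\le1$.

a) For $1<\alpha\le\infty$, with $\alpha/(\alpha-1)=1$ for $\alpha=\infty$,

$$\lim\tfrac1n\,d_\alpha(n,k)=\max_{S\in B_\kappa}\Big\{I(S|R)-\frac\alpha{\alpha-1}I(S|Q)\Big\}.$$

b) For $0<\alpha<1$,

$$\lim\tfrac1n\,d_\alpha(n,k)=\min_S\Big\{I(S|R)+\frac\alpha{1-\alpha}J_\kappa^-(S)\Big\}.$$

c) If $V_n=\min_{P\in M(n,k)}\sup_A|P(A)-R^n(A)|$, then

$$\lim-\tfrac1n\ln(1-V_n)=\min_S\max\{I(S|R),\,J_\kappa^-(S)\}.$$

Proof. Passing to the laws of $L_n$ does not increase any of these distances, and leaves them unchanged for exchangeable $P$. So it suffices to consider exchangeable $P$. For such $P$ and finite $\alpha$,

$$e^{(\alpha-1)D_\alpha(P|R^n)}=\sum_tP(T_t)^\alpha R^n(T_t)^{1-\alpha}.$$

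Likewise $e^{D_\infty(P|R^n)}=\max_tP(T_t)/R^n(T_t)$, and one minus the variation distance is $\sum_t\min\{P(T_t),R^n(T_t)\}$. Each sum is within a factor $(n+1)^d$ of its largest term, and (12) applies to $R$.

a) For any sequence $P_n\in M(n,k)$ and any $S\in B_\kappa$, keep only the term of the type $t_n$ from the second assertion of Theorem 6 a). This gives the lower bound. A sequence with rate function $J_\kappa^+$ attains it.

b), c) Apply (15) along convergent subsequences of the types which give the largest term. This bounds the sums from above. A sequence with rate function $J_\kappa^-$ attains these bounds. □

Remark 2. The two sequences used in the proof depend neither on $R$ nor on $\alpha$. One is optimal on the exponential scale for all $\alpha>1$, the other for all $\alpha<1$ and for the variation distance. This is an asymptotic counterpart of Example 3 in [16], where a single prescribed marginal leads to the same projection for all distances.

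### 3.4 Arbitrary sample spaces

**Theorem 8.** Let $(X,\mathcal A)$ be arbitrary and $0\le\kappa\le1$. If $1<\alpha<\alpha'$ and $D_{\alpha'}(Q|R)<\infty$, then (7) holds. The limit equals $I(Q|R)$ for $\kappa=0$. It equals $D_\alpha(Q|R)$ if and only if $\kappa\ge c(Q_\alpha)$.

Proof. Write $I(C|Q_\alpha)$ for the infimum of $I(\cdot|Q_\alpha)$ over a set $C$.

Under $Q_\alpha$, the function $\ln dQ/dR$ has a finite moment generating function near $0$. It is therefore $S$-integrable whenever $I(S|Q_\alpha)<\infty$. For such $S$ the numbers $I(S|Q)$ and $I(S|R)$ are finite, and

$$(19)\qquad D_\alpha(Q|R)-\frac1{\alpha-1}I(S|Q_\alpha)=I(S|R)-\frac\alpha{\alpha-1}I(S|Q).$$

This includes $S=Q$, because $I(Q|R)<\infty$.

1) Upper bound. Let $C$ be a set of the form (11) and $W=\{L_n\in C\}$. For the measure $P$ of Corollary 3,

$$\int\Big(\frac{dP}{dR^n}\Big)^\alpha dR^n\le2^\alpha e^{n(\alpha-1)D_\alpha(Q|R)}\,Q_\alpha^n(W).$$

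As in Csiszár [8], note that all one-dimensional marginals of $Q_\alpha^n(\cdot|W)$ are equal and belong to $C$. Superadditivity of $I$ gives

$$-\ln Q_\alpha^n(W)=I\big(Q_\alpha^n(\cdot|W)\,\big|\,Q_\alpha^n\big)\ge nI(C|Q_\alpha).$$

The sets $C$ are directed downwards, with intersection $B_\kappa$. They are defined by bounded functions, and the level sets of $I(\cdot|Q_\alpha)$ are weakly compact in $L^1(Q_\alpha)$. Hence $\sup_CI(C|Q_\alpha)=I(B_\kappa|Q_\alpha)$, and the last infimum is attained. This proves the upper bound in (7).

2) Lower bound. For $\kappa=0$ we have $B_0=\{Q\}$. The bound then follows from (2), (19) and $D_\alpha\ge I$.

Let $\kappa>0$, and let $S\in B_\kappa$ with $I(S|Q_\alpha)<\infty$. For a finite measurable partition $\pi$ of $X$, denote the induced measures by $S^\pi,Q^\pi,R^\pi$. Cells of $Q$-measure zero are discarded. The resulting loss of mass in $R^\pi$ shifts both sides of Theorem 7 a) by the same constant, so that formula still applies.

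Functions constant on the cells are admissible in (4). Hence $S^\pi$ lies in the set $B_\kappa$ belonging to $Q^\pi$. Passing to the partition in each coordinate preserves the marginal constraints and does not increase $D_\alpha$. By Theorem 7 a) and $I(S^\pi|Q^\pi)\le I(S|Q)$,

$$\liminf\tfrac1n\,d_\alpha(n,k)\ge I(S^\pi|R^\pi)-\frac\alpha{\alpha-1}I(S|Q).$$

The supremum of $I(S^\pi|R^\pi)$ over $\pi$ is $I(S|R)$. By (19), this completes the proof of (7).

The value for $\kappa=0$ is (19) with $S=Q$. Since the infimum in (7) is attained, it vanishes exactly when $Q_\alpha\in B_\kappa$. □

## 4. Remarks and examples

1) The substitution $u=1+b$ turns (4) into

$$c(S)=2-2\inf\Big\{\int u^{-1}dS;\ 0<u\le2,\ \int u\,dQ\le1\Big\}.$$

If $S$ has a positive density $s$ with respect to $Q$, a Lagrange multiplier gives the minimizer $u=\min\{2,\lambda\sqrt s\}$, where $\lambda$ is fixed by $\int u\,dQ=1$. If $s\le4\rho(S)^2$, the truncation is inactive and $c(S)=2(1-\rho(S)^2)$. Zeros of $s$ are covered by replacing $u=\sqrt s/\rho(S)$ with $(1-\eta)u+\eta$.

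2) Let $\alpha=2$, and assume $D_{\alpha'}(Q|R)<\infty$ for some $\alpha'>2$. The case $k=1$ is Example 4 of [16] with equal marginals. By Theorem 8, the least value of $1+\chi^2(P|R^n)$ on $M(n,k)$ is

$$e^{nI(Q|R)+o(n)}\qquad\text{for }k=1\text{ and, more generally, for }k=o(n).$$

So the Kullback-Leibler distance governs the $\chi^2$-problem as well. The product measure has the value $e^{nD_2(Q|R)}$. It is optimal on the exponential scale precisely when $\kappa\ge c(Q_2)$.

3) Let $X=\{0,1\}$ and $Q(1)=p\in(0,1)$. For $S(1)=s\ge p$, the formula in 1) gives

$$c(S)=1-\frac{1-s}{1-2p}\qquad\text{if }p<\tfrac12\text{ and }s\ge4p(1-p),$$

and $c(S)=2(1-\rho(S)^2)$ otherwise.

Let $\tau$ be the least number for which there are $P_n\in M(n,k)$ with $\sum x_i\le(\tau+o(1))n$ almost surely. By Theorem 6 a) and the remark after (18),

$$\tau=\begin{cases}\big(\sqrt{p(1-\kappa/2)}+\sqrt{(1-p)\kappa/2}\,\big)^2,&0<\kappa\le2\min\{p,1-p\},\\[2pt] 1-(1-\kappa)(1-2p),&2p\le\kappa\le1,\\[2pt] 1,&2(1-p)\le\kappa\le1.\end{cases}$$

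For $p=1/q$, the first line corresponds to the asymptotic form of Tietäväinen's bound [18] on the covering radius of a $q$-ary code with dual distance $\kappa n$. It is also the semicircle law of [12]. So $k$-wise independence alone implies nothing better in the first range. For $\kappa>2p$ it implies the stronger linear bound, and this again cannot be improved.

4) In the same setting let $m(n,k,p)$ be the largest value of $P(1,\dots,1)$ on $M(n,k)$, the quantity studied in [3] and [14]. For all $1\le k\le n$ and $0<p<1$ we have

$$(20)\qquad m(n,k,p)\ge\theta:=r^k\Big(1+r^2\,\frac{1-p}p\Big)^{-n},\qquad0<r\le\min\Big\{1,\frac p{1-p}\Big\}.$$

Indeed, for $r<1$ take $b(0)=-r$ and $b(1)=r(1-p)/p$ in (8). This gives $\theta|f(1,\dots,1)|\le\|f\|$ on $F_k$. By the Hahn-Banach theorem, $\theta f(1,\dots,1)=Efh$ on $F_k$ for some $h$ with $|h|\le1$. Then $(1-h)Q^n+\theta\delta_{(1,\dots,1)}$ belongs to $M(n,k)$. The case $r=1$ follows by continuity.

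The same choice of $b$ gives the supremum in (5) for $S=\delta_1$, and larger $r$ bring no gain. By (15), the best bound in (20) therefore has the correct exponent for every $p$ and every $\kappa>0$. In particular,

$$m(n,k,p)=p^k(1-p)^{n-k}e^{o(n)}\qquad\text{for }2p\le\kappa\le1.$$

For $p=1/2$ and every even $k=2j\le n$, choose $r^2=j/(n-j)$. The standard estimate $\binom nj(j/n)^j(1-j/n)^{n-j}\ge(8j)^{-1/2}$ and the upper bound of [3] give

$$\frac1{2\sqrt k}\binom n{k/2}^{-1}\le m(n,k,\tfrac12)\le\Big(\sum_{i\le k/2}\binom ni\Big)^{-1}.$$

5) Let $X$ be finite, $Q$ positive and $\kappa>0$. Let $g$ be a function on $X$ and $a<\max g$. Theorem 6 gives the exact exponent in the Chernoff problem for limited independence (cf. [17]):

$$\lim\frac1n\ln\max_{P\in M(n,k)}P\Big\{\sum g(x_i)\ge na\Big\}=-\min\Big\{J_\kappa^-(S);\ \int g\,dS\ge a\Big\}.$$

6) Theorems 6 to 8 determine exponents only, and do not identify the projections for finite $n$. The characterization (6), the cases $\alpha<1$ and $\alpha=\infty$, and the variation distance have been treated for finite $X$ only.
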